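# On the Shortest Experiment for Data-driven Synchronization with Noiseless Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain that synchronizes a network of identical linear agents can be computed from noiseless input-state data of one agent. We ask how many samples this takes, and whether knowing the agent would allow a shorter experiment. We consider synchronizable agents with $n$ states and $m\le n$ inputs whose state matrix has distinct eigenvalues and is not Schur. The interconnection matrix has $\ell\ge2$ distinct real positive eigenvalues besides that of the synchronous mode. We show that at least $n+d$ samples are needed, where $d\le\min\{m,\ell\}$ does not depend on the input matrix. For almost every input matrix, a random pulse experiment attains this bound with probability one, unless the agent has no real eigenvalue and $d\equiv2\pmod 4$. In that case one more sample suffices, and an example shows that this sample can be unavoidable without knowledge of the agent. For agents with real eigenvalues, the bound is attained for every controllable pair with independent inputs. The proof rests on a theorem that assigns the whole root locus by the coupling gain alone.

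## 1. Introduction

Identical linear agents that share a static coupling gain $K$ synchronize precisely when $A+\lambda BK$ is Schur for each eigenvalue $\lambda$ of the interconnection matrix, apart from that of the synchronous mode. For controllable single-input agents without stable modes, You and Xie (2011) characterized the existence of such a gain by a bound on $|\det A|$. See also Gu et al. (2012). With several inputs, designs usually rely on Riccati equations, which give sufficient conditions.

Li and Camlibel (2025) treated unknown agents within the informativity framework of van Waarde et al. (2020). They characterized the noiseless data of one agent from which a synchronizing gain can be obtained. Their example succeeds with $n+1$ samples, too few to identify the agent. Their data are given, however, and the question of how to generate short informative data is not addressed.

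Experiment design has been studied for other goals. Identifying a controllable system from input-state data takes $n+m$ samples, and van Waarde (2021) attains this number online. Camlibel et al. (2025) treat input-output data. For stabilization, Shakouri et al. (2025) pose the shortest-experiment question and answer it for certain uncontrollable systems and initial states. Peregudin and Dinh (2026) find the shortest predetermined inputs that allow robust stabilization of every controllable plant. To our knowledge, the best available guarantee for synchronization is the identification length $n+m$.

An experiment shorter than $n+m$ turns out to explore only a subspace of the inputs, and the gain must act within that subspace. The experimenter has to choose it without knowing $B$. We show that, for agents with distinct eigenvalues and almost every $B$, a random subspace is as good as the best one of the same dimension, apart from the parity exception stated in the abstract. For these agents, if they are synchronizable, $n+\ell+1$ samples suffice however large $m$ is. If the agent has a real eigenvalue, $n+\ell$ samples suffice, and this is sharp. For $\ell=2$ and $m\ge3$, the informativity test for our experiment reduces to a bound on $|\operatorname{tr}A|$.

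Our main tool assigns the two-variable polynomial $\det(zI-A-\lambda BK)$ by a real $K$, with $A$ and $B$ fixed. For $B=I$ and complex gains, this is related to the classical determinantal representations of plane curves (Vinnikov, 1989). We borrow the idea of linearizing at a degenerate gain from output feedback pole placement (Wang, 1992; Rosenthal et al., 1995). Lemma 7 below is a matrix case of the completeness criterion of Bolsinov (1992).

Section 2 contains the model-based results, and Section 3 applies them to experiment design. Section 4 works out an example. Section 5 concludes.

### Notation

We write $\chi_A$ for the characteristic polynomial of $A$, $\sigma(A)$ for its spectrum, and $\mathbb R[A]$ for the real polynomials in $A$. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disc. The space $\mathcal P_{a,b}$ consists of the real polynomials in $(z,\lambda)$ of total degree at most $a$ and degree at most $b$ in $\lambda$, with $\mathcal P_{a,-1}=\{0\}$. "Almost all" refers to Lebesgue measure.

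A vector $x$ is *cyclic* for $A$ if $x,Ax,A^2x,\dots$ span the state space. If $A$ has distinct eigenvalues, this means that $w^\top x\ne0$ for every left eigenvector $w$. In that case almost all vectors are cyclic, and any two cyclic vectors are related by an invertible element of $\mathbb R[A]$.

## 2. Synchronization with gains of low rank

Consider $N$ agents
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_i(t)=K\sum_{j=1}^N c_{ij}x_j(t),\tag{1}$$
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $K\in\mathbb R^{m\times n}$ and interconnection matrix $C=[c_{ij}]$. The following assumption is in force throughout.

**Assumption 1.** The all-ones vector is an eigenvector of $C$ for a simple eigenvalue. The other eigenvalues are real and positive, and take the distinct values $\lambda_1<\dots<\lambda_\ell$, where $\ell\ge2$.

All differences $x_i(t)-x_j(t)$ tend to zero from every initial state if and only if $A+\lambda_iBK$ is Schur for $i=1,\dots,\ell$ (Li and Camlibel, 2025). We call such a $K$ *synchronizing*, and we call $(A,B)$ *synchronizable* if one exists. Put
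$$\Phi_K(z,\lambda):=\det(zI-A-\lambda BK),\qquad \mathcal F_r(A):=\chi_A(z)+\lambda\,\mathcal P_{n-1,r-1}.$$
If $\operatorname{rank}K\le r$, then $\Phi_K\in\mathcal F_r(A)$.

**Definition 2.** A pair $(A,B)$ with $m$ inputs is *fully assignable* if every element of $\mathcal F_m(A)$ equals $\Phi_K$ for some real $K$.

For $m=1$, the polynomial $\Phi_K$ is affine in $\lambda$, so every controllable pair is fully assignable by ordinary pole placement. The next theorem covers several inputs.

**Theorem 3.** *Let $A$ have $n$ distinct eigenvalues and let $1\le m\le n$.*

*(a) If $A$ has a real eigenvalue or $m\not\equiv2\pmod4$, then $(A,B)$ is fully assignable for almost all $B\in\mathbb R^{n\times m}$.*

*(b) Suppose that all eigenvalues of $A$ are real, $(A,B)$ is controllable and $\operatorname{rank}B=m$. If $1\le r\le m$ and $(r,m)\ne(2,2)$, then $(A,BV)$ is fully assignable for almost all $V\in\mathbb R^{m\times r}$.*

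The proof takes five lemmas. Call $K$ *neutral* if $\Phi_K=\chi_A$. Call it *regular* if it is neutral and the entries of $\operatorname{adj}(zI-A-\lambda BK)B$ span $\mathcal P_{n-1,m-1}$. The derivative of $K\mapsto\Phi_K$ is
$$\Delta\mapsto-\lambda\operatorname{tr}\big(\Delta\operatorname{adj}(zI-A-\lambda BK)B\big).$$
Hence a neutral gain is regular exactly when this derivative maps onto $\lambda\mathcal P_{n-1,m-1}$. Both notions are independent of the state and input coordinates.

For a neutral $K$, the matrix $G(z):=K(zI-A)^{-1}B$ satisfies $\det(I-\lambda G)=1$. Therefore $G^m=0$ and
$$\operatorname{adj}(zI-A-\lambda BK)B=\chi_A(z)(zI-A)^{-1}B\sum_{j=0}^{m-1}\lambda^jG(z)^j.\tag{2}$$

**Lemma 4.** *A pair that has a regular gain is fully assignable.*

*Proof.* By the implicit function theorem, the image of $K\mapsto\Phi_K$ contains a neighborhood of $\chi_A$ in $\mathcal F_m(A)$. Let $f\in\mathcal F_m(A)$. Since $f(z,\varepsilon\lambda)\to\chi_A$ as $\varepsilon\to0$, there are $\varepsilon>0$ and $K$ with $\Phi_K(z,\lambda)=f(z,\varepsilon\lambda)$. Then $\Phi_{K/\varepsilon}=f$. ∎

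A regular gain for some of the modes can be extended to all of them.

**Lemma 5.** *Let $A=\operatorname{diag}(A_1,A_2)$ have distinct eigenvalues, and partition $B$ into row blocks $B_1,B_2$ accordingly. Let $K_1$ be regular for $(A_1,B_1)$, and put $G(z)=K_1(zI-A_1)^{-1}B_1$. Suppose that*
$$w^\top B_2\,G(\alpha)^{m-1}\ne0\tag{3}$$
*for each $\alpha\in\sigma(A_2)$ with left eigenvector $w$. Then $[K_1\ \ 0]$ is regular for $(A,B)$.*

*Proof.* The gain $[K_1\ \ 0]$ is neutral and has the same $G$. We may take spans over $\mathbb C$. Let $A_1$ have size $k$. The entries in the first $k$ rows of (2) span $\chi_{A_2}\mathcal P_{k-1,m-1}$. This is the kernel of the map
$$\rho:f\mapsto\big(f(\alpha,\cdot)\big)_{\alpha\in\sigma(A_2)},$$
which sends $\mathcal P_{n-1,m-1}$ to tuples of polynomials in $\lambda$ of degree less than $m$. It suffices to show that $\rho$ maps the span of the other entries onto all such tuples.

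Multiplying the last $n-k$ rows of (2) by $w^\top$ gives
$$\frac{\chi_A(z)}{z-\alpha}\sum_{j=0}^{m-1}\lambda^j\,w^\top B_2G(z)^j.$$
This row vanishes at the other eigenvalues of $A_2$. By (3) and $G(\alpha)^m=0$, the $m$ rows $w^\top B_2G(\alpha)^j$ are independent. So at $z=\alpha$ its entries span all polynomials in $\lambda$ of degree less than $m$. ∎

We now construct neutral gains for fully actuated systems.

**Lemma 6.** *Let $F\in\mathbb R^{k\times k}$ have distinct eigenvalues, at least one of them real if $k\equiv2\pmod4$. Then there is a real nilpotent $M$ of rank $k-1$ with $\det(zI-F-\lambda M)=\chi_F(z)$.*

*Let $e$ span $\ker M$ and let $c$ span $\ker M^\top$. If $k\ne2$, we may prescribe either $e$ to be any cyclic vector of $F$, or $c$ to be any cyclic vector of $F^\top$.*

*Proof.* Conjugating $M$ by invertible elements of $\mathbb R[F]$ preserves the determinant. For the last claim it is thus enough to make both $e$ and $c$ cyclic. Since $\chi_F$ determines $F$ up to real similarity, we may fix $M$ as the upper shift matrix and construct $F$. Then $e$ and $c$ are the first and last unit vectors.

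For $k=1,2$, take $F$ diagonal. For $k=3$, write $\chi_F=(z-\alpha)\big((z-a)(z-\alpha)-b\big)$ with $\alpha,a,b$ real, and take
$$F+\lambda M=\begin{bmatrix}\alpha&\lambda&0\\-1&a&b+\lambda\\0&1&\alpha\end{bmatrix}.$$
Its characteristic polynomial is $\chi_F$. Both $e$ and $c$ are cyclic because $F$ is tridiagonal with nonzero subdiagonal.

For $k\ge4$ we use induction. Factor $\chi_F=\chi_0\,p\,q$ over $\mathbb R$, where $p=z^2+p_1z+p_0$ and $q=z^2+q_1z+q_0$. If $k\equiv2\pmod4$, then $\chi_F$ has at least two real roots, and we keep two of them in $\chi_0$. Let $F_0$ be the matrix constructed for $\chi_0$, which is empty if $k=4$. For $\varphi,y\in\mathbb R^{k-4}$, set
$$F=\begin{bmatrix}0&0&0&q_0&0\\0&-p_1&\varphi^\top&1&-p_0\\0&0&F_0&y&0\\-1&0&0&-q_1&0\\0&1&0&0&0\end{bmatrix}.$$
Let $g_1,g_2$ be the first two unit vectors, $g_3,g_4$ the last two, and $\mathcal W$ the span of the others. The matrix $X=F+\lambda M$ satisfies
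$$Xg_2=-p_1g_2+(g_4+\lambda g_1),\qquad X(g_4+\lambda g_1)=-p_0g_2.$$
Thus $\mathcal U=\operatorname{span}\{g_2,\,g_4+\lambda g_1\}$ is $X$-invariant, with characteristic polynomial $p$. The space $\mathcal U+\mathcal W$ is also invariant. On $(\mathcal U+\mathcal W)/\mathcal U$, the matrix $X$ acts as $F_0$ plus $\lambda$ times the upper shift, with characteristic polynomial $\chi_0$. Modulo $\mathcal U+\mathcal W$ we have $Xg_1=-g_3$ and $Xg_3=q_0g_1-q_1g_3$, which contributes $q$. Hence $\chi_X=\chi_0pq$ for all $\lambda,\varphi,y$.

Each cyclicity requirement says that a polynomial in $(\varphi,y)$ is nonzero, so we may verify the two separately.

For $e=g_1$, take $\varphi=0$ and $y$ cyclic for $F_0$. The $F$-invariant subspace generated by $g_1$ contains $g_3$ and $g_2+y$. The last vector generates $\operatorname{span}\{g_2,g_4\}+\mathcal W$, because $p$ and $\chi_0$ are coprime.

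For $c=g_4$, take $y=0$ and $\varphi$ cyclic for $F_0^\top$. Suppose that $Fx=\alpha x$ with $x=(\xi_1,\xi_2,x_0,\xi_3,0)$. The last row gives $\xi_2=0$, and the second gives $\varphi^\top x_0+\xi_3=0$. Since $\chi_0$ and $q$ are coprime, either $x_0=0$ or $\xi_1=\xi_3=0$. In the first case $\xi_3=0$, and the fourth block row gives $\xi_1=0$. In the second case $\varphi^\top x_0=0$ and $F_0x_0=\alpha x_0$, so $x_0=0$. Thus $x=0$, and $c$ is cyclic. ∎

**Lemma 7.** *Every $M$ as in Lemma 6 is a regular gain for $(F,I)$.*

*Proof.* Let $X=F+\lambda M$ and write $X^j=\sum_{s=0}^j\lambda^sX_{js}$. We have
$$\operatorname{adj}(zI-X)=\sum_{j=0}^{k-1}h_j(z)X^j,$$
where $h_j$ is monic of degree $k-1-j$ and depends only on $\chi_F$. The products $h_j(z)\lambda^s$ with $0\le s\le j<k$ form a basis of $\mathcal P_{k-1,k-1}$. So we must show that the $k(k+1)/2$ matrices $X_{js}$ are independent.

We use two standard facts.

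1. Suppose that a polynomial basis of a rational vector space is independent at every $\lambda\in\mathbb C$ and has independent leading coefficients. Then its degrees are the minimal indices of the space, and every polynomial vector in the space is a polynomial combination of it (Forney, 1975).
2. If the kernel of a linear pencil has minimal indices $\varepsilon_j$, then it has a polynomial basis whose $\sum_j(\varepsilon_j+1)$ coefficient vectors are independent. This is read off from the Kronecker form (Gantmacher, 1959, Ch. XII).

Since $X$ has distinct eigenvalues, the kernel of the pencil $Z\mapsto XZ-ZX$ has the basis $I,X,\dots,X^{k-1}$, and this basis is independent at every $\lambda$. Its leading coefficients $I,M,\dots,M^{k-1}$ are independent as well. By the first fact, the minimal indices are $0,\dots,k-1$, and the coefficients of every polynomial kernel element lie in the span of the $X_{js}$. By the second, this span has dimension at least $k(k+1)/2$. ∎

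**Lemma 8.** *Let $F$ be as in Lemma 6, and let $H\in\mathbb R^{k\times m}$ have full rank, where $m\ge1$ and $|m-k|\le1$. If $m=k-1$, assume that $k\neq2$ and that $\ker H^\top$ is spanned by a cyclic vector of $F^\top$. Then $(F,H)$ has a regular gain $K$ such that $M=HK$ is as in Lemma 6, and $G(z)=K(zI-F)^{-1}H$ satisfies $G(\alpha)^{m-1}\ne0$ for all $\alpha\notin\sigma(F)$.*

*Proof.* If $m=k$, then $K=H^{-1}M$ is regular by Lemma 7.

If $m=k-1$, choose $M$ so that $c$ spans $\ker H^\top$. Then $M=HK$ for some $K$. Let $D$ be the derivative of $Z\mapsto\det(zI-F-\lambda Z)$ at $M$. By Lemma 7, $D$ maps onto $\lambda\mathcal P_{k-1,k-1}$. By conjugation invariance, it vanishes on $YM-MY$ for all $Y\in\mathbb R[F]$.

Let $\Delta$ lie in the hyperplane $c^\top\Delta e=0$. Then $c^\top\Delta$ is in the row space of $M$. Since $c$ is cyclic, $c^\top\Delta=c^\top YM$ for some $Y\in\mathbb R[F]$. Thus $\Delta-(YM-MY)$ is annihilated by $c^\top$, and so has the form $H\Delta'$. It follows that the polynomials $D(H\Delta')$ form a subspace of codimension at most one in $\lambda\mathcal P_{k-1,k-1}$. They lie in $\lambda\mathcal P_{k-1,k-2}$, which has codimension one. Hence $K$ is regular.

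In both cases so far, $\lambda^{m-1}\in\mathcal P_{k-1,m-1}$ is a linear combination of the entries of (2). This forces $G(\alpha)^{m-1}\ne0$.

If $m=k+1$, choose input coordinates with $H=[I\ \ 0]$, and let $K$ be $M$ with the row $e^\top$ appended. Since $\mathcal P_{k-1,k}=\mathcal P_{k-1,k-1}$, Lemma 7 shows that $K$ is regular. With $R=(zI-F)^{-1}$, the last row of $G^k$ is $[e^\top R(MR)^{k-1}\ \ 0]$. Comparing the coefficients of $\lambda^{k-1}$ in (2) for $(F,I)$ gives
$$\chi_F\,R(MR)^{k-1}=\operatorname{adj}(-M).$$
This is a nonzero multiple of $ec^\top$, so $G(\alpha)^k\ne0$. ∎

**Proof of Theorem 3.** (a) We may assume $m\ge2$. If $A$ has a real eigenvalue, let $k$ be the odd number in $\{m-1,m\}$. Otherwise $n$ is even, and we let $k$ be the multiple of four in $\{m-1,m,m+1\}$. In both cases $1\le k\le n$, and $\chi_A$ has a real factor of degree $k$. So we may take $A=\operatorname{diag}(A_1,A_2)$ with $A_1$ of size $k$.

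Lemma 8 applies to $(A_1,B_1)$ for almost all $B_1$. For each such $B_1$, condition (3) excludes only finitely many proper subspaces of matrices $B_2$. The set of $B$ for which $(A,B)$ is fully assignable is semialgebraic, hence measurable. Lemmas 4 and 5 and Fubini's theorem now give the claim.

(b) Take $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. The rows $b_i^\top$ of $B$ are nonzero. For almost all $V$, the matrix $BV$ has rank $r$ and no zero row.

*The case $r\ne2$.* Order the modes so that the first $r$ rows of $BV$ form an invertible matrix $H$, and let $A_1$ be the corresponding block of $A$. For $M$ from Lemma 6, the gain $K_1=H^{-1}M$ is regular for $(A_1,H)$. For $i>r$, the matrix $G(\alpha_i)$ is nilpotent of rank $r-1$, so
$$\operatorname{im}G(\alpha_i)^{r-1}=\ker G(\alpha_i)=\operatorname{span}\{H^{-1}(\alpha_iI-A_1)e\}.$$
Condition (3) becomes $b_i^\top VH^{-1}(\alpha_iI-A_1)e\neq0$ for $i>r$. This excludes finitely many hyperplanes, and $e$ can be any cyclic vector. Lemmas 4 and 5 therefore apply.

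*The case $r=2<m$.* Order the modes so that $b_1,b_2,b_3$ are independent. Let $H$ consist of the first three rows of $BV$, and let $A_1=\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3)$. For almost all $V$, any two rows of $H$ are independent. Then Lemma 8 applies with $k=3$ and gives a regular gain $K_1$.

The coefficient of $\lambda^2$ in $\det(zI-A_1-\lambda M)$ vanishes, which means that $c^\top(zI-A_1)e=0$. Hence
$$Hv(z)=(zI-A_1)e$$
defines a nonzero affine function $v$ with values in $\mathbb R^2$. It satisfies $b_j^\top Vv(\alpha_j)=0$ for $j=1,2,3$. Also $G(z)v(z)=K_1e=0$, since $HK_1e=0$ and $H$ is injective. For $i>3$, the image of the nonzero nilpotent matrix $G(\alpha_i)$ is therefore spanned by $v(\alpha_i)$. If (3) fails at $\alpha_i$, then the $4\times4$ matrix with rows
$$[\,b_j^\top V\quad\alpha_jb_j^\top V\,],\qquad j=1,2,3,i,$$
is singular.

It remains to show that its determinant is a nonzero polynomial in $V=[v'\ v'']$. After permuting $1,2,3$, we have $b_i\notin\operatorname{span}\{b_1,b_2\}$. Choose $v''$ orthogonal to $b_1$ and $b_2$, but to neither $b_3$ nor $b_i$. Choose $v'$ orthogonal to neither $b_1$ nor $b_2$. The determinant is then
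$$\pm(\alpha_1-\alpha_2)(\alpha_3-\alpha_i)(b_1^\top v')(b_2^\top v')(b_3^\top v'')(b_i^\top v'')\ne0.$$
So (3) holds for almost all $V$. ∎

Theorem 3 lets us remove the input matrix from the synchronization problem.

**Definition 9.** The *synchronization degree* $d(A,C)$ is the least $r\geq0$ such that some $f\in\mathcal F_r(A)$ has $f(\cdot,\lambda_i)$ Schur for all $i$. It is infinite if there is no such $r$.

**Proposition 10.** *Let $d=d(A,C)$.*

*(a) Every synchronizing gain has rank at least $d$. Every fully assignable pair $(A,B)$ with at least $d$ inputs is synchronizable.*

*(b) If $d$ is finite, then $d\le\ell$.*

*(c) For fixed $n$ and $C$, the finiteness of $d$ depends only on $\operatorname{tr}A,\dots,\operatorname{tr}A^{\ell-1}$. For $\ell=2$, it is equivalent to*
$$|\operatorname{tr}A|<n\,\frac{\lambda_2+\lambda_1}{\lambda_2-\lambda_1}.\tag{4}$$

*(d) If $n\ge\ell$ and $\chi_A=z^n-\gamma$ with $\gamma>0$ sufficiently large, then $d=\ell$.*

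*Proof.* Part (a) follows from the definitions. Write $f=z^n+\sum_{j=1}^na_j(\lambda)z^{n-j}$. Then $f\in\mathcal F_r(A)$ means that $f(\cdot,0)=\chi_A$ and $\deg a_j\le\min\{j,r\}$ for all $j$. Reducing each $a_j$ modulo $\lambda\prod_i(\lambda-\lambda_i)$ proves (b).

For $r=\ell$ and $j\ge\ell$, the degree bound places no restriction on the values of $a_j$ at $0,\lambda_1,\dots,\lambda_\ell$. Hence only the coefficients $a_j(0)$ with $j<\ell$ matter, and Newton's identities give the first claim of (c). For $\ell=2$, the only restriction is
$$\operatorname{tr}A=\frac{\lambda_2s_1-\lambda_1s_2}{\lambda_2-\lambda_1},$$
where $s_i$ is the sum of the roots of $f(\cdot,\lambda_i)$. These sums range over $(-n,n)$, which gives (4).

For (d), the polynomial $z^n-\gamma\prod_i(1-\lambda/\lambda_i)$ shows that $d\le\ell$. If $d<\ell$, then some $a_n$ of degree less than $\ell$ satisfies $|a_n(\lambda_i)|<1$ for all $i$ and $|a_n(0)|=\gamma$. Lagrange interpolation then bounds $\gamma$ in terms of $C$. ∎

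## 3. Experiment design for data-driven synchronization

From now on, $(A,B)$ is the unknown true agent. An experiment of length $T$ yields data $\mathcal D_T$, arranged as
$$U_-=[u(0)\ \cdots\ u(T-1)],\quad X_-=[x(0)\ \cdots\ x(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)].$$

**Definition 11** (Li and Camlibel, 2025). The data are *informative for synchronizability* with respect to $C$, or *informative* for short, if a single $K$ is synchronizing for every pair $(A',B')$ with $X_+=A'X_-+B'U_-$.

Given $v_1,\dots,v_m\in\mathbb R^m$, the *pulse experiment* is
$$u(0)=v_1,\qquad u(1)=\dots=u(n)=0,\qquad u(n+j-1)=v_j\quad(j=2,\dots,m).\tag{5}$$
It uses no knowledge of $A$, $B$ or $C$. The $v_j$ may, for instance, be independent standard Gaussian vectors. Our main result compares this experiment with all others, including those designed with knowledge of the agent.

**Theorem 12.** *Let $m\le n$, and let $A$ have distinct eigenvalues and not be Schur. There is a set $\mathcal B\subseteq\mathbb R^{n\times m}$, independent of $C$ and with complement of measure zero, with the following properties. If $B\in\mathcal B$, the pair $(A,B)$ is synchronizable, and $d=d(A,C)$, then:*

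*(a) We have $1\le d\le\min\{m,\ell\}$. No data of length $T<n+d$ are informative, whatever the input and initial state.*

*(b) Suppose that $A$ has a real eigenvalue, or $d\not\equiv2\pmod4$, or $d=m$. Then, for every $x(0)$ and almost all $(v_1,\dots,v_m)$, the data $\mathcal D_{n+d}$ from (5) are informative.*

*(c) In the remaining case, the same holds for $\mathcal D_{n+d+1}$.*

*If all eigenvalues of $A$ are real, then $\mathcal B$ contains every $B$ of rank $m$ for which $(A,B)$ is controllable.*

The link with Section 2 is the following lemma. It says that informative data determine $A$, together with the action of $B$ on the input directions that were used. The same rank condition arises for stabilization under sensor errors in Peregudin and Dinh (2026, Thm. 1).

**Lemma 13.** *The data are informative if and only if*
$$\operatorname{im}\begin{bmatrix}X_-\\U_-\end{bmatrix}=\mathbb R^n\times\operatorname{im}U_-\tag{6}$$
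*and $(A,B)$ has a synchronizing gain $K$ with $\operatorname{im}K\subseteq\operatorname{im}U_-$. In that case $T\ge n+\operatorname{rank}U_-\ge n+d(A,C)$.*

*Proof.* Li and Camlibel (2025, Sec. 3) show that a gain as in Definition 11 satisfies
$$\operatorname{im}\begin{bmatrix}I\\\lambda_iK\end{bmatrix}\subseteq\operatorname{im}\begin{bmatrix}X_-\\U_-\end{bmatrix}\qquad(i=1,\dots,\ell).$$
Since $\lambda_1\ne\lambda_2$, the right-hand side contains $\mathbb R^n\times\{0\}$ and $\{0\}\times\operatorname{im}K$. This proves necessity.

Conversely, (6) forces every consistent pair to satisfy $A'=A$ and $B'U_-=BU_-$, and hence $B'K=BK$. The inequalities follow from (6) and Proposition 10(a). ∎

**Proof of Theorem 12.** Call $r$ *admissible* if $1\le r<m$ and either $A$ has a real eigenvalue or $r\not\equiv2\pmod4$. Let $\mathcal B$ consist of those $B$ for which $(A,B)$ is controllable and, for each admissible $r$, the pair $(A,BV)$ is fully assignable for almost all $V\in\mathbb R^{m\times r}$.

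For $V$ of rank $r$, the map $B\mapsto BV$ is a linear surjection onto $\mathbb R^{n\times r}$. By Theorem 3(a) and Fubini's theorem, the complement of $\mathcal B$ therefore has measure zero. The statement about real eigenvalues follows from Theorem 3(b).

Part (a) follows from Proposition 10 and Lemma 13, with $d\ge1$ because $A$ is not Schur.

By controllability, $w^\top B\ne0$ for every left eigenvector $w$ of $A$. Hence $x(1)=Ax(0)+Bv_1$ is cyclic for almost all $v_1$, and the samples at times $1,\dots,n$ then span $\mathbb R^n\times\{0\}$. For $1\le r\le m$, the data $\mathcal D_{n+r}$ thus satisfy (6) with $\operatorname{im}U_-=\operatorname{im}V_r$, where $V_r=[v_1\ \cdots\ v_r]$. By Lemma 13,
$$\mathcal D_{n+r}\text{ is informative}\iff(A,BV_r)\text{ is synchronizable}.\tag{7}$$

Take $r=d$ in case (b) and $r=d+1$ in case (c). If $r=m$, then almost every $V_r$ is invertible, and $(A,BV_r)$ is synchronizable by hypothesis. Otherwise $r$ is admissible. Then $(A,BV_r)$ is fully assignable for almost all $V_r$, and hence synchronizable by Proposition 10(a). ∎

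The experimenter does not need to know $d$. One can test informativity after each sample, or simply stop at $T=n+\min\{m,\ell+1\}$. If $A$ has a real eigenvalue, $n+\min\{m,\ell\}$ samples suffice. For $\ell\le m\le n$, Proposition 10(d) and Theorem 3(a) give synchronizable agents that need $n+\ell$ samples.

The zero inputs in (5) matter. With independent Gaussian inputs at every step, $\operatorname{rank}U_-=\min\{T,m\}$ almost surely, and Lemma 13 forces $T\ge n+m$. Some assumption on the eigenvalues is also needed. For $A=B=I_n$, every synchronizing gain is invertible, so $T\ge2n$ regardless of $\ell$.

Laplacians of stars and of connected strongly regular graphs that are not complete have $\ell=2$. For such networks, informativity reduces to one scalar inequality.

**Corollary 14.** *Let $\ell=2$ and $3\le m\le n$, and let $A$ have distinct eigenvalues. For almost all $B$, every $x(0)$ and almost all $(v_1,v_2,v_3)$, the following are equivalent:*

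*(a) The pair $(A,B)$ is synchronizable.*

*(b) The data $\mathcal D_{n+3}$ from (5) are informative.*

*(c) The matrix $[x(2)\ \cdots\ x(n+1)]\,[x(1)\ \cdots\ x(n)]^{-1}$, which equals $A$, satisfies (4).*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Proposition 10. If (c) holds, then $d\le2$. By Theorem 3(a) and Fubini's theorem, $(A,BV_3)$ is fully assignable for almost all $B$ and $V_3$. It is thus synchronizable, and (7) gives (b). ∎

We finally show that the extra sample in Theorem 12(c) cannot be removed in general, even by online design. A *strategy* chooses each $u(t)$ as a function of $x(0),\dots,x(t)$. These functions may depend on $A$ and $C$, but not on $B$.

**Theorem 15.** *Let $\ell=2$ and $n=m=4$. There is a matrix $A$ with distinct nonreal eigenvalues and $d(A,C)=2$ such that, for every $x(0)$:*

*(a) For each invertible $B$, some input yields informative data of length $6$.*

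*(b) No strategy yields informative data of length $6$ for almost all $B$.*

*Proof.* Define
$$W=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad A_0=\begin{bmatrix}0&I_2\\-W&0\end{bmatrix},\qquad H_0=\begin{bmatrix}0\\I_2\end{bmatrix}.$$
Then $\chi_{A_0}=z^4+2z^2+2$ has distinct nonreal roots. The last two entries of each left eigenvector of $A_0$ form a nonzero multiple of $(1,\pm\mathrm i)$, so the first column of $H_0$ is cyclic. Put
$$\theta_i=1-\lambda/\lambda_i,\qquad f_*=z^4+2(z^2+1)\theta_1\theta_2.$$

*Step 1: The pair $(A_0,H_0)$ cannot be assigned $f_*$ and has no nonzero neutral gain.* For $K=[K_1\ \ K_2]$ with $2\times2$ blocks,
$$\Phi_K=\chi_{A_0}-\lambda\operatorname{tr}\big((z^2I+W^\top)(K_1+zK_2)\big)+\lambda^2\det(K_1+zK_2).$$
If $\operatorname{tr}K_j=\operatorname{tr}W^\top K_j=0$, then $K_j$ is symmetric and traceless. In that case $\det K_j\le0$, with equality only for $K_j=0$.

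Suppose that $\Phi_K=f_*$. The coefficient of $\lambda$ is then even in $z$, so $\det K_2\le0$. But the coefficient of $\lambda^2z^2$ gives $\det K_2=2/(\lambda_1\lambda_2)>0$, a contradiction. If instead $\Phi_K=\chi_{A_0}$, both blocks are symmetric, traceless and singular, so $K=0$.

*Step 2: There are $s>0$ and an open neighborhood $\mathcal O$ of $H_0$ such that no pair $(sA_0,H)$ with $H\in\mathcal O$ is synchronizable.* Otherwise there are $H_j\to H_0$ and gains $L_j$ such that $A_0+\lambda_iH_jL_j$ has spectral radius less than $1/j$ for $i=1,2$. The polynomials
$$f_j=\det(zI-A_0-\lambda H_jL_j)$$
have degree at most two in $\lambda$. Interpolation at $0,\lambda_1,\lambda_2$ gives $f_j\to f_*$.

If $(L_j)$ has a bounded subsequence, a limit point assigns $f_*$ to $(A_0,H_0)$. Otherwise $f_j(z,\lambda/\|L_j\|)\to\chi_{A_0}$, and a limit point of $L_j/\|L_j\|$ is a nonzero neutral gain. Both contradict Step 1.

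Fix $A=sA_0$. Then $d(A,C)\ge2$, since otherwise pole placement through the first column of $H_0$ would synchronize $(A,H_0)$.

*Step 3: Proof of (a).* The matrix
$$\begin{bmatrix}0&-2\theta_2&0&-2\theta_2\\\theta_1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix}$$
has characteristic polynomial $f_*$. It is similar to $A_0$ at $\lambda=0$, and only two of its rows depend on $\lambda$. Hence there is a real $M$ of rank two with $A+\lambda_iM$ nilpotent for $i=1,2$. In particular, $d(A,C)=2$.

Let $K=B^{-1}M$. Every left eigenvector $w$ of $A$ satisfies $w^\top BK\ne0$, since otherwise its nonzero eigenvalue would persist in $A+\lambda_1M$. So we can choose a basis $v_1,v_2$ of $\operatorname{im}K$ with $Ax(0)+Bv_1$ cyclic. By Lemma 13, the data $\mathcal D_6$ from (5) are informative.

*Step 4: Proof of (b).* Fix a strategy. Its first nonzero input $v_1$ does not depend on $B$. Its first input $v_2$ outside $\operatorname{span}\{v_1\}$ depends on $B$ only through $b=Bv_1$. By Lemma 13, informative data of length six have $\operatorname{rank}U_-=2$. The strategy therefore fails unless both inputs occur by time $5$ and $(A,[b\ \ Bv_2])$ is synchronizable.

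For each cyclic $b$, take an invertible $Y\in\mathbb R[A]$ that maps $b$ to the first column of $H_0$. By Step 2, the strategy fails whenever $Y[b\ \ Bv_2]\in\mathcal O$. On the affine space $\{B:Bv_1=b\}$, the vector $v_2$ is fixed and $Bv_2$ is unrestricted. So the strategy fails on a nonempty open subset of this space. This holds for almost every $b$. By Fubini's theorem, the failure set does not have measure zero. ∎

## 4. Illustrative example

Let
$$A=\begin{bmatrix}0&3&0\\0&0&3\\3&0&0\end{bmatrix},\qquad B=I_3,\qquad C=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$
Here $\lambda_1=1$, $\lambda_2=3$ and $\chi_A=z^3-27$. Condition (4) reads $0<6$, so $d\le2$. An affine function of modulus less than one at $1$ and $3$ has modulus less than two at $0$. Applied to the constant coefficient, this excludes $d\le1$. At least five samples are therefore needed, whereas identification needs six.

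The pulse experiment with $x(0)=0$, $v_1=(1,0,0)^\top$ and $v_2=(0,1,-1)^\top$ gives the following data.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x(t)^\top$ | $(0,0,0)$ | $(1,0,0)$ | $(0,0,3)$ | $(0,9,0)$ | $(27,0,0)$ | $(0,1,80)$ |
| $u(t)^\top$ | $(1,0,0)$ | $0$ | $0$ | $0$ | $(0,1,-1)$ | – |

These data satisfy (6). The gain
$$K=\frac12\begin{bmatrix}-3&-4&-1\\3&2&-1\\-3&-2&1\end{bmatrix}$$
has its columns in $\operatorname{span}\{v_1,v_2\}$, and $\Phi_K=z^3-9(1-\lambda)(3-\lambda)$. Thus $A+BK$ and $A+3BK$ are nilpotent. The five samples are informative, and the network synchronizes in finite time.

No design based on a common quadratic Lyapunov function applies here, even with full knowledge of the agent. This includes the Riccati design of Li and Camlibel (2025). Indeed,
$$A=\tfrac32(A+BK)-\tfrac12(A+3BK)$$
would then have an induced norm below $2$, while its spectral radius is $3$.

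## 5. Conclusion

We studied the length of noiseless experiments for synchronizable agents whose state matrix has distinct eigenvalues and is not Schur, under Assumption 1 and with $m\le n$. At least $n+d(A,C)$ samples are needed. For almost every input matrix, a random pulse experiment attains this bound, except possibly when the agent has no real eigenvalue and $d\equiv2\pmod4$. In that case it needs at most one more sample, and Theorem 15 shows that no strategy avoids this loss in general.

We have not treated repeated eigenvalues, nongeneric input matrices for agents with nonreal eigenvalues, or noisy data. Computing $d(A,C)$ efficiently for general spectra also remains open.
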